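# Generalized Descent Methods for Kurdyka–Łojasiewicz Functions: Exact Convergence Rates and Limit Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh, Ghaderi, Kabgani, and Rahimi bounded the convergence rate of their generalized descent algorithm (DEAL) in terms of its order $\theta$ and the Kurdyka–Łojasiewicz (KL) exponent $\vartheta$. We strengthen their theorem in three ways. First, under the same hypotheses, $\vartheta$ can be replaced by a radial exponent, which is never larger and can be much smaller. Second, for lower semicontinuous functions definable in any o-minimal structure, we determine the sublinear rates exactly. Every descent sequence tending to a given point either converges linearly or satisfies two-sided bounds taken from a finite list, and every entry of that list occurs. For semialgebraic or subanalytic functions, the sublinear laws are $f(x^k)-f(\bar x)\asymp k^{-1/(\theta\lambda-1)}$, where $\lambda$ ranges over a finite set independent of the method. Third, for the gradient method with constant step-size on such a function with Lipschitz gradient, we prove a discrete form of Thom's gradient conjecture: unless convergence is linear, $k^{1/(q-2)}(x^k-\bar x)$ tends to a nonzero vector for some $q>2$.

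**Keywords:** Nonconvex and nonsmooth optimization · Generalized descent methods · Kurdyka–Łojasiewicz inequality · O-minimal structures · Exact rates · Gradient conjecture

## 1 Introduction

We study the asymptotic behavior of descent methods for the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
with the following hypothesis in force throughout.

**Assumption 1 (Basic assumption).** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. It may be nonconvex, and it is smooth only where we say so.

Since the work of Absil, Mahony, and Andrews [1], Attouch and Bolte [3], and Attouch, Bolte, and Svaiter [4], the KL inequality has been the main tool for analyzing such methods; see also [13]. For $f\in\mathcal C^1$, Ahookhosh, Ghaderi, Kabgani, and Rahimi [2] considered sequences such that
$$f(x^{k+1})\le f(x^k)-\rho\|\nabla f(x^k)\|^\theta,\qquad \|x^{k+1}-x^k\|\le c\|\nabla f(x^k)\|^{\theta-1},\tag{2}$$
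with $\rho,c>0$ and $\theta>1$. We call these *DEAL sequences*. Suppose that the KL inequality holds with exponent $\vartheta$ at a cluster point $\bar x$. Their main result [2, Theorem 3.2] gives finite termination if $\theta\vartheta<1$ and linear convergence if $\theta\vartheta=1$. If $\theta\vartheta>1$, it gives
$$f(x^k)-f(\bar x)=O\big(k^{-\frac1{\theta\vartheta-1}}\big),\quad \|\nabla f(x^k)\|=O\big(k^{-\frac1{\theta(\theta\vartheta-1)}}\big),\quad \|x^k-\bar x\|=O\big(k^{-\frac{1-\vartheta}{\theta\vartheta-1}}\big).\tag{3}$$

Related frameworks are analyzed in [5, 18, 21], and a recent calculus of KL exponents is given in [14]. The rates obtained in this way are upper bounds. The lower bounds of Masiha, Kiyavash, and Thiran [19] concern the worst function in a class, constructed for a prescribed accuracy. These results leave open how fast a given method converges on a given function, whether its error follows a power law at all, and whether $\vartheta$ is the relevant exponent.

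More is known for the gradient flow. In their proof of Thom's gradient conjecture, Kurdyka, Mostowski, and Parusiński [16] showed for analytic $f$ that $(f(x(t))-f(\bar x))/\|x(t)-\bar x\|^q$ has a nonzero limit, where $q$ belongs to a finite set of characteristic exponents, and that the secants of the trajectory converge. The convergence of secants was extended to polynomially bounded o-minimal structures in [17] and recently to all o-minimal structures in [11]. Exact asymptotics in time appear in [9]. These results concern solutions of differential equations. The steps in (2) may form a large angle with the negative gradient, and the iterates may spiral or jump. We are not aware of an earlier classification of rates for such sequences.

### 1.1 Contribution

The paper contains three results. The first two hold for a class that includes DEAL sequences, high-order proximal-point sequences, and the nonsmooth descent sequences of [4].

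**(i) A better exponent under the same hypotheses.** The rates of [2, Theorem 3.2] hold for any exponent for which the KL inequality is valid merely on the sets $\{\|x-\bar x\|\,\|\nabla f(x)\|\le C(f(x)-f(\bar x))\}$ (Theorem 3.3). For a quartic polynomial in $n$ variables, this improves the bound on the iterates from $k^{-1/(2^n-2)}$ to $k^{-1/2}$. It can also turn a sublinear bound into a linear one.

**(ii) Classification of the rates.** For definable $f$, we prove matching upper and lower bounds for every sequence that does not converge linearly. Only finitely many rates are possible at a given limit point, and each of them is attained (Theorem 3.6 and Corollary 3.7). No KL exponent needs to exist. The main new tool is a no-return estimate, Lemma 3.5.

**(iii) Exact constants and limit directions.** For the gradient method, we obtain an asymptotic equivalent of the vector $x^k-\bar x$ in the sublinear case (Theorem 4.3). The proof combines the control function of [16] with an exact splitting of each step into a tangential move and a dilation.

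### 1.2 Organization

Section 2 collects the geometric tools, and Section 3 proves the rate theorems. Section 4 treats gradient and proximal methods. Section 5 gives examples, and Section 6 discusses the scope of the results.

## 2 Preliminaries

Fix $\bar x\in\operatorname{dom}f$. With $\partial f$ denoting the limiting subdifferential, put
$$e(x):=f(x)-f(\bar x),\qquad r(x):=\|x-\bar x\|,\qquad g(x):=\operatorname{dist}(0;\partial f(x)).$$
Thus $g=\|\nabla f\|$ if $f\in\mathcal C^1$. For nonsmooth $f$, we read (2) and (3) with $g$ in place of $\|\nabla f\|$. Given $\theta>1$, we always write $p:=\theta/(\theta-1)$.

For positive quantities, $u\lesssim v$ means $u=O(v)$, $u\asymp v$ means $u\lesssim v\lesssim u$, $u\ll v$ means $u/v\to0$, and $u\sim v$ means $u/v\to1$. These relations refer to $s\downarrow0$ for functions and to $k\to\infty$ for sequences. Linear convergence means R-linear convergence.

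### 2.1 Class of Kurdyka–Łojasiewicz Functions

**Definition 2.1 (KL and radial KL inequalities).**

(a) The *KL inequality* holds at $\bar x$ with exponent $\vartheta\in(0,1)$ if there are $\tau,\xi>0$ such that $e(x)^\vartheta\le\tau g(x)$ whenever $r(x)<\xi$ and $0<e(x)<\xi$.

(b) The *radial KL inequality* holds at $\bar x$ with exponent $\lambda\in(0,1)$ if, for each $C>0$, there are $\tau,\xi>0$ such that $e(x)^\lambda\le\tau g(x)$ whenever
$$r(x)<\xi,\qquad 0<e(x)<\xi,\qquad r(x)g(x)\le Ce(x).$$

Every KL exponent is a radial KL exponent. Both properties are preserved when the exponent is increased.

### 2.2 Class of Definable Functions

We refer to [12] for o-minimal structures. We call $f$ *definable near $\bar x$* if its restriction to some ball centered at $\bar x$ is definable in such a structure. A structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. The semialgebraic and the globally subanalytic sets are examples.

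**Fact 2.2 (O-minimality [12]).**

(a) The domain of a definable map of one real variable splits into finitely many points and open intervals, such that every coordinate is $\mathcal C^1$ and monotone on each interval. In a definable family, the number of pieces is bounded, and the splitting points can be chosen definably in the parameter.

(b) A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.

(c) In a polynomially bounded structure, each positive definable germ at $0^+$ satisfies $u(s)\sim Cs^\beta$ for some $C>0$ and some $\beta$ such that $s^\beta$ is definable. In the semialgebraic and subanalytic cases, $\beta$ is rational.

We need two consequences. First, quotients of definable germs have limits in $[-\infty,+\infty]$. So does $u(s)/s^\beta$ for definable $u$ and any real $\beta$, because $su'-\beta u$ has constant sign near $0$. L'Hôpital's rule therefore gives
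$$\lim u/v=\lim u'/v'\tag{4}$$
if $u$ and $v>0$ tend to $0$ and each is definable or a power.

Second, let $y(\cdot,t)$ be a definable family of maps from subsets of $\mathbb R$ into the spheres $\{r=t\}$. On each piece in Fact 2.2(a), every coordinate varies by at most $2t$. Hence there is $A_0$, independent of $t$, such that
$$\int\|\partial_s y(s,t)\|\,ds\le A_0t.\tag{5}$$

**Fact 2.3 (Projection formula [8]).** If $f$ is definable near $\bar x$, then its domain splits, near $\bar x$, into finitely many definable $\mathcal C^1$ manifolds $\mathcal M$ such that $f|_{\mathcal M}$ is $\mathcal C^1$ and $\|\nabla_{\mathcal M} f\|\le g$ on $\mathcal M$. Consequently, every definable curve $\gamma$ near $\bar x$ with $e(\gamma(s))=s$ satisfies
$$1\le g(\gamma(s))\,\|\gamma'(s)\|\tag{6}$$
for all but finitely many $s$.

In the rest of this section, $f$ is definable near $\bar x$. A *gauge* is a positive definable germ $\psi$ with $\psi(0^+)=0$. An *arc* is a definable germ $\gamma$ with $e(\gamma(s))=s$ and $\gamma(s)\to\bar x$ as $s\downarrow 0$. Its *profile* is the gauge $\psi(s):=r(\gamma(s))$.

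If a definable set contains points $x_j\to\bar x$ with $0<e(x_j)\to0$, then it contains an arc. To see this, apply curve selection to the graph of $e$ and reparametrize.

By (4), the vectors $\gamma'/\psi'$ and $(\gamma-\bar x)/\psi$ tend to the same unit vector. Hence (6) gives
$$\lim_{s\downarrow0}\psi'(s)\,g(\gamma(s))\in[1,+\infty].\tag{7}$$

**Definition 2.4 (Slow arcs and spectrum).** An arc is *slow* if the limit in (7) is finite and $\psi(s)\gtrsim s^\beta$ for some $\beta\in(0,1)$. The *spectrum* of $f$ at $\bar x$ is the set of profiles of slow arcs, modulo $\asymp$. In a polynomially bounded structure, we identify it with
$$\Lambda(\bar x):=\{\lambda\in(0,1): \text{some slow arc has profile }\psi(s)\asymp s^{1-\lambda}\}.$$

An arc with $\psi\asymp s^{1-\lambda}$ and $\lambda\in(0,1)$ is slow exactly when $rg\lesssim e$ along it, and then $g(\gamma(s))\asymp s^\lambda$. The numbers $1/(1-\lambda)$ play the role of the characteristic exponents in [16, 17].

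Part (b) of the next lemma is a form of the Bochnak–Łojasiewicz inequality [6].

**Lemma 2.5 (Pointwise gradient inequalities).**

(a) For each gauge $\psi$, we have $\psi'(e(x))g(x)\ge\frac12$ whenever $e(x)>0$ is small enough and $r(x)\le\psi(e(x))$.

(b) There is $s_0>0$ such that $e(x)\le2r(x)g(x)$ whenever $0<e(x)\le r(x)<s_0$.

*Proof.* If (a) fails, some arc has a profile $\tilde\psi\le\psi$ and satisfies $\psi'g<\frac12$. By (4), $\lim\tilde\psi'/\psi'\le1$. This contradicts (7).

If (b) fails, some arc has a profile $\psi(s)\ge s$ and satisfies $\psi g<s/2$. Since $\lim s\psi'/\psi=\lim\log\psi/\log s\le1$, we get $\lim\psi'g\le\frac12$. This again contradicts (7). ∎

## 3 Generalized Descent Methods: Exact Rates

The following definition covers explicit and implicit methods together.

**Definition 3.1 (Descent sequence).** A sequence $\{x^k\}\subset\operatorname{dom}f$ is a *descent sequence of order $\theta>1$* if $\delta_k:=f(x^k)-f(x^{k+1})\ge0$ and, for some $a,b>0$,
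$$\|x^{k+1}-x^k\|\le d_k:=a\,\delta_k^{1/p}\quad(k\ge0),\qquad g(x^k)\le b\,(\delta_{k-1}+\delta_k)^{1/\theta}\quad(k\ge1).\tag{8}$$

A DEAL sequence satisfies (8) with $a=c\rho^{-1/p}$ and $b=\rho^{-1/\theta}$. We write $e_k,r_k,g_k$ for the values of $e,r,g$ at $x^k$, and put $\ell_k:=\sum_{j\ge k}\|x^{j+1}-x^j\|$.

**Assumption 2 (Cluster point).** The sequence $\{x^k\}$ is a descent sequence of order $\theta$. Some subsequence satisfies $(x^{k_j},f(x^{k_j}))\to(\bar x,f(\bar x))$, and $e_k>0$ for all $k$.

The last requirement only excludes finite termination: if $e_k=0$, then (8) forces $x^j=\bar x$ for all $j\ge k$. Under Assumption 2, we have $e_k\downarrow0$ and $g_k\le be_{k-1}^{1/\theta}\to0$.

Call a function $\psi$ on $(0,s_*]$ *admissible* if it is $\mathcal C^1$, increasing, and concave, with
$$\psi(0^+)=0,\qquad \psi'(2s)\ge\tfrac14\psi'(s),\qquad \inf_s\, s\,\psi'(s)^\theta>0.$$
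The powers $s^\beta$ with $0<\beta\le1/p$ are admissible. So is every gauge $\psi\gtrsim s^{1/p}$, for small $s_*$. Indeed, (4) gives $\psi'\gtrsim s^{-1/\theta}$, so $\psi'$ decreases. Moreover, $0<s^2\psi'(s)\le s\psi(s)\to0$, so $s^2\psi'(s)$ increases.

For admissible $\psi$, put
$$T_\psi(s):=\int_s^{s_*}\psi'(u)^\theta\,du,\qquad R_\psi:=\psi\circ T_\psi^{-1}.$$
The function $R_\psi$ decreases to zero on $[0,\infty)$.

Parts (a) and (b) of the next lemma are the usual KL estimates [3, 13]. Part (c) controls the logarithm of the distance to $\bar x$.

**Lemma 3.2 (Basic estimates).** Let Assumption 2 hold, let $\psi$ be admissible, and put $K:=ab(1+2^p)^{1/\theta}$.

(a) If $e_k\le s_*$ and $\psi'(e_l)g_l\ge\sigma>0$ for $k<l<j$, then
$$\sum_{l=k}^{j-1}d_l\le2ae_k^{1/p}+2K\sigma^{-1}\psi(e_k).$$

(b) If $\psi'(e_k)g_k\gtrsim1$, then $T_\psi(e_k)\gtrsim k$.

(c) If $d_l\le r_l/4$ for $k\le l<j$ and $g_l>0$ for $k<l<j$, then
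$$\log\frac{r_k}{r_j}\le\frac32+6K\sum_{k<l<j}\frac{\delta_l}{r_lg_l}.$$

*Proof.* If $d_l>d_{l-1}/2$, then $\delta_{l-1}<2^p\delta_l$, and (8) gives $d_lg_l\le K\delta_l$. Thus, whenever $l\ge1$ and $g_l>0$,
$$d_l\le\tfrac12d_{l-1}+K\delta_l/g_l.\tag{9}$$

(a) Concavity gives $\delta_l/g_l\le(\psi(e_l)-\psi(e_{l+1}))/\sigma$. By (9), the sum $S$ in question satisfies $S\le d_k+S/2+K\psi(e_k)/\sigma$. Finally, $d_k\le ae_k^{1/p}$.

(b) By (8), $e_{k-1}-e_{k+1}\gtrsim\psi'(e_k)^{-\theta}$. By admissibility, also $e_k\gtrsim\psi'(e_k)^{-\theta}$. Hence the interval $[e_{k+1},\min\{e_{k-1},2e_k\}]$ has length $\gtrsim\psi'(e_k)^{-\theta}$. On this interval, $\psi'\ge\psi'(e_k)/4$. It follows that $T_\psi(e_{k+1})-T_\psi(e_{k-1})\gtrsim1$.

(c) Put $\sigma_l:=d_l/r_l\le\frac14$. Then $r_{l+1}\ge(1-\sigma_l)r_l\ge\frac34r_l$, so (9) yields
$$\sigma_l\le\tfrac23\sigma_{l-1}+K\delta_l/(r_lg_l),\qquad k<l<j.$$
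Summation gives $\sum_{l=k}^{j-1}\sigma_l\le\frac34+3K\sum_{k<l<j}\delta_l/(r_lg_l)$. It remains to use $\log(r_l/r_{l+1})\le2\sigma_l$. ∎

Our first theorem does not use definability. For DEAL sequences, the choice $\lambda=\vartheta$ gives back the three regimes of [2, Theorem 3.2].

**Theorem 3.3 (Rates under the radial KL inequality).** Let Assumption 2 hold. Suppose that $f$ satisfies, at $\bar x$, the KL inequality with some exponent $\vartheta$ and the radial KL inequality with exponent $\lambda$. Then $x^k\to\bar x$, and the following statements hold.

(a) If $\theta\lambda\le1$, then $e_k$, $g_k$, and $r_k$ converge linearly to zero.

(b) If $\theta\lambda>1$, then (3) holds with $\lambda$ in place of $\vartheta$.

(c) If $\{x^k\}$ is a DEAL sequence, then $\theta\lambda\ge1$. In other words, $\theta\lambda<1$ forces DEAL to terminate.

*Proof.* Put $\beta_0:=\min\{1-\vartheta,1/p\}$ and apply Lemma 3.2(a) with $\psi(s)=s^{\beta_0}$. Starting from a late term of the convergent subsequence, induction on $j$ shows that all subsequent iterates stay in the KL neighborhood. The same estimate then gives $x^k\to\bar x$ and
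$$r_k\le\ell_k\lesssim e_k^{\beta_0}.\tag{10}$$

Put $\beta:=\min\{1-\lambda,1/p\}$, and choose $C$ such that $\eta:=6K/C<\min\{\beta,\beta_0\}$. Let $\tau$ be the constant in the radial inequality for this $C$ and the exponent $1-\beta$. Fix $U>\max\{C\tau,4a\}$. For large $l$,
$$r_l\ge Ue_l^\beta\quad\Longrightarrow\quad d_l\le r_l/4\ \text{ and }\ r_lg_l>Ce_l.$$
The first conclusion follows from $d_l\le ae_l^\beta$. If the second failed, the radial inequality would give $r_l\le C\tau e_l^\beta$.

Suppose that $r_k\ge5Ue_k^\beta$ for some large $k$. If $r_l\ge Ue_l^\beta$ for $k\le l<j$, then Lemma 3.2(c) and the bound $\delta_l/e_l\le\log(e_l/e_{l+1})$ yield
$$r_j\ge\tfrac15r_k(e_j/e_k)^\eta\ge Ue_j^\beta.$$
By induction, this holds for all $j\ge k$. That contradicts (10), since $\eta<\beta_0$. Therefore $r_k\lesssim e_k^\beta$.

For each large $k$, either $r_kg_k\le Ce_k$ and the radial inequality applies, or $g_k>Ce_k/r_k$. In both cases $g_k\gtrsim e_k^{1-\beta}$. Lemma 3.2(b) with $\psi(s)=s^\beta$ now gives the rate of $e_k$ in (a) and (b). The other rates follow from $r_k\lesssim e_k^\beta$ and $g_k\le be_{k-1}^{1/\theta}$.

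For (c), suppose that $\theta\lambda<1$. Then $r_k\lesssim e_k^{1/p}$, and (2) gives $g_k\lesssim e_k^{1/\theta}$. Thus $r_kg_k\lesssim e_k$. The radial inequality yields $e_k^\lambda\lesssim e_k^{1/\theta}$, which is impossible as $e_k\downarrow0$. ∎

### 3.1 Two-Sided Rates Under Definability

From now on, $f$ is definable near $\bar x$, and $s_0$ is smaller than the radius of the corresponding ball. For $0<s\le t<s_0$, put
$$\mu(s,t):=\sup\Big\{\frac1{t\,g(x)}:\ e(x)=s,\ r(x)=t\Big\},\qquad\sup\emptyset:=0.$$
This function is definable, and $0\le s\mu(s,t)\le2$ by Lemma 2.5(b). The next lemma applies Kurdyka's length argument [15] on each sphere and converts it into a bound on sums.

**Lemma 3.4 (Uniform bound on spheres).** There is $A>0$ such that, for every $t\in(0,s_0)$ and every finite sequence $t\ge u_1\ge\dots\ge u_{J+1}>0$,
$$\sum_{l=1}^J\mu(u_l,t)(u_l-u_{l+1})\le A.$$

*Proof.* Where $\mu>0$, choose definably a point $y(s,t)$ with $e(y)=s$, $r(y)=t$, and $1/(tg(y))\ge\mu(s,t)/2$. By (6), $\mu\le2\|\partial_sy\|/t$ for almost every such $s$. By (5), $\int_0^t\mu(s,t)\,ds\le2A_0$.

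Split $(0,t]$ into at most $N$ points and intervals on which $\mu(\cdot,t)$ is monotone, with $N$ independent of $t$. Consider the terms for which $u_l$ lies in a given piece.

If $\mu(\cdot,t)$ is nondecreasing there, their sum is at most $u\mu(u,t)\le2$, where $u$ is the largest such $u_l$. If it is nonincreasing, the last term is at most $2$, and every other term is at most $\int_{u_{l+1}}^{u_l}\mu(s,t)\,ds$. Hence $A=2A_0+2N$ works. ∎

We now use monotonicity in the other variable. By Fact 2.2(a), there are finitely many definable germs $\pi_j$ such that, for small $s$, the function $\mu(s,\cdot)$ is monotone on each subinterval of $[s,s_0)$ that contains no point $\pi_j(s)$. These germs depend only on $f$ and $\bar x$.

Among those with $s^{1/p}\ll\pi_j\ll1$, choose one from each $\asymp$-class. Order the chosen germs, and add two end terms:
$$\chi_0:=s^{1/p}\ \ll\ \chi_1\ \ll\ \dots\ \ll\ \chi_m\ \ll\ \chi_{m+1}:=1.$$
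Take $B\ge\max\{1,4a,2/s_0\}$ so large that, for small $s$, the intervals
$$I_i(s):=[B\chi_i(s),\ \chi_{i+1}(s)/B],\qquad 0\le i\le m,$$
contain no $\pi_j(s)$. Put $D:=\exp(\frac32+12KA)$. Finally, choose $s_1\in(0,1)$ such that, for $0<s<s_1$:

- the function $\mu(s,\cdot)$ is monotone on each $I_i(s)$;
- each $\chi_i$ is continuous and nondecreasing;
- $\chi_{i+1}(s)\ge D^2B^2\chi_i(s)$ for $0\le i\le m$.

These constants depend on the sequence only through $a$, $b$, and $\theta$.

**Lemma 3.5 (No return).** Let Assumption 2 hold and let $0\le i\le m$. If $e_k<s_1$ and $r_k\ge D^2B\chi_i(e_k)$, then
$$r_j\ge D^{-1}\min\{r_k,\ \chi_{i+1}(e_j)/B\}\qquad\text{for all }j\ge k.$$

*Proof.* Suppose that $j>k$ is the first index at which the bound fails. Put $t:=\min\{r_k,\chi_{i+1}(e_j)/B\}$, so that $r_j<t/D$.

For $k\le l<j$, both $r_k$ and $\chi_{i+1}(e_l)/B$ are at least $D^2B\chi_i(e_l)$. Since the bound holds at $l$, we get
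$$r_l\ge DB\chi_i(e_l),\qquad\text{and hence}\qquad d_l\le a\chi_0(e_l)\le r_l/4.$$

Let $k'$ be the last index in $[k,j)$ with $r_{k'}\ge t$. Let $j'\le j$ be the first index after $k'$ with $r_{j'}<t/D$. For $k'<l<j'$,
$$B\chi_i(e_l)\le r_l/D\le t/D\le r_l\le t\le\chi_{i+1}(e_l)/B.$$
Thus $r_l\in[t/D,t]\subset I_i(e_l)$. By monotonicity on this interval,
$$\frac1{r_lg_l}\le\mu(e_l,r_l)\le\mu(e_l,t)+\mu(e_l,t/D).$$
The two radii on the right do not depend on $l$, and $e_l\le t/D$. Lemma 3.4 therefore gives $\sum_{k'<l<j'}\delta_l/(r_lg_l)\le2A$. By Lemma 3.2(c), $r_{k'}/r_{j'}\le D$. This contradicts the choice of $k'$ and $j'$. ∎

We can now prove the main result.

**Theorem 3.6 (Exact convergence rates).** Let $f$ be definable near $\bar x$ in an o-minimal structure, and let $\theta>1$.

(a) Every sequence satisfying Assumption 2 converges to $\bar x$, and exactly one of the following cases occurs.

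- *Fast case.* We have $\ell_k\lesssim e_k^{1/p}$, and $e_k,g_k,\ell_k$ converge linearly to zero.
- *Slow case.* We have $r_{k+1}/r_k\to1$. Moreover, there are a slow arc with profile $\psi\gg s^{1/p}$ and a constant $C\ge1$ such that, for large $k$,
$$r_k\asymp\ell_k\asymp\psi(e_k),\qquad g_k\gtrsim\frac1{\psi'(e_k)},\qquad \frac1CR_\psi(Ck)\le r_k\le CR_\psi(k/C).\tag{11}$$

(b) For every slow arc with profile $\psi\gtrsim s^{1/p}$, some DEAL sequence of order $\theta$ satisfies Assumption 2 and $r_k=\psi(e_k)$.

(c) The spectrum of $f$ at $\bar x$ is finite.

*Proof.* (a) If $r_k/\chi_m(e_k)$ were unbounded, Lemma 3.5 with $i=m$ would keep the sequence away from its cluster point $\bar x$. Hence $r_k\lesssim\chi_m(e_k)$, and $x^k\to\bar x$. Let $i$ be the least index with $r_k\lesssim\chi_i(e_k)$.

Suppose that $i=0$. Since $g_k\to0$, Lemma 2.5(a) with $\psi(s)=s$ shows that $r_k>e_k$ for large $k$. Lemma 2.5(b) then gives
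$$g_k\ge e_k/(2r_k)\gtrsim e_k^{1/\theta}.\tag{12}$$
Lemma 3.2(a) and (b), with $\psi(s)=s^{1/p}$, yield the fast case.

Suppose that $i\ge1$. Then $r_k/\chi_{i-1}(e_k)$ is unbounded, so Lemma 3.5 gives $r_k\gtrsim\chi_i(e_k)$. Writing $\chi:=\chi_i$, we have
$$Q^{-1}\chi(e_k)\le r_k\le Q\chi(e_k)$$
for some $Q$ and all large $k$. As $d_k\le ae_k^{1/p}\ll r_k$, it follows that $r_{k+1}/r_k\to1$. In particular, the fast case does not occur.

*Existence of the arc.* If $\chi'(e_k)g_k\to\infty$, then Lemma 3.2(a) would give $r_k\le\ell_k\ll\chi(e_k)$, which is false. Hence, for some $M$, infinitely many iterates belong to the definable set
$$\{x:\ Q^{-1}\chi(e(x))\le r(x)\le Q\chi(e(x)),\ \ \chi'(e(x))g(x)\le M\}.$$
This set contains an arc. Its profile $\psi$ satisfies $\psi\asymp\chi$, and $\psi'\asymp\chi'$ by (4). Thus the arc is slow.

*Upper bounds.* Lemma 2.5(a), applied to $Q\chi$, gives $\psi'(e_k)g_k\gtrsim1$. Lemma 3.2 then gives $\ell_k\lesssim\psi(e_k)$ and $T_\psi(e_k)\gtrsim k$. Together with $r_k\le\ell_k$, this proves all of (11) except the lower bound involving $R_\psi$.

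*Lower bound.* Take $k_0$ so large that $r_{k+1}\ge r_k/2$ for $k\ge k_0$. Let $k_{\nu+1}$ be the first index after $k_\nu$ with $r_{k_{\nu+1}}\le r_{k_\nu}/2$, and put $u_\nu:=e_{k_\nu}$. Then $r_{k_{\nu+1}}\ge r_{k_\nu}/4$, so $\psi(u_{\nu-1})\lesssim\psi(u_\nu)$. By (8) and Hölder's inequality,
$$\tfrac12r_{k_\nu}\le\sum_{l=k_\nu}^{k_{\nu+1}-1}a\delta_l^{1/p}\le a(k_{\nu+1}-k_\nu)^{1/\theta}u_\nu^{1/p}.$$
By concavity, $\psi'$ is nonincreasing and $\psi'(s)\le\psi(s)/s$. Therefore
$$T_\psi(u_\nu)-T_\psi(u_{\nu-1})\le\psi'(u_\nu)^{\theta-1}\psi(u_{\nu-1})\lesssim\psi(u_\nu)^\theta u_\nu^{1-\theta}\lesssim k_{\nu+1}-k_\nu.$$
Summation gives $T_\psi(u_\nu)\le Ck_{\nu+1}$ for some $C$. For $k_{\nu+1}\le k<k_{\nu+2}$, we conclude that
$$r_k\ge r_{k_\nu}/8\gtrsim\psi(u_\nu)=R_\psi(T_\psi(u_\nu))\ge R_\psi(Ck).$$

(b) Along the arc $\gamma$, we have $g\asymp1/\psi'\lesssim s^{1/\theta}$, and $\|\gamma'\|\le2\psi'$ near $0$. Choose $\rho>0$ with $\rho g(\gamma(s))^\theta\le s/2$ for small $s$. Starting from a small $u_0>0$, put
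$$x^k:=\gamma(u_k),\qquad u_{k+1}:=u_k-\rho\,g(x^k)^\theta.$$
The first inequality in (2) holds with equality. Also $u_k\downarrow0$, because $g\circ\gamma$ is bounded away from zero on compact subintervals of $(0,u_0]$. Finally,
$$\|x^{k+1}-x^k\|\le2\psi'(u_k/2)\,\rho g_k^\theta\le8\rho\,\psi'(u_k)g_k\cdot g_k^{\theta-1},$$
and $\psi'(u_k)g_k$ is bounded. This is the second inequality in (2).

(c) Given a slow arc with profile $\psi$, choose $\theta$ so large that $\psi\gg s^{1/p}$. The sequence from (b) is then in the slow case. The proof of (a) gives $\psi(e_k)\asymp\pi_j(e_k)$ for some $j$. Since $\psi/\pi_j$ has a limit, $\psi\asymp\pi_j$. There are finitely many germs $\pi_j$, and they do not depend on $\theta$. ∎

In polynomially bounded structures, the theorem takes an explicit form.

**Corollary 3.7 (Power laws).** Let $f$ be definable near $\bar x$ in a polynomially bounded structure. Then $\Lambda(\bar x)$ is finite, and the following statements hold.

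(a) If a sequence satisfying Assumption 2 does not converge linearly, there is $\lambda\in\Lambda(\bar x)$ with $\theta\lambda>1$ such that
$$f(x^k)-f(\bar x)\asymp k^{-\frac1{\theta\lambda-1}},\qquad \|x^k-\bar x\|\asymp\ell_k\asymp k^{-\frac{1-\lambda}{\theta\lambda-1}},\tag{13}$$
and
$$\min_{k<j\le2k}g_j\asymp\Big(\frac1k\sum_{k<j\le2k}g_j^\theta\Big)^{1/\theta}\asymp k^{-\frac\lambda{\theta\lambda-1}}.$$
Every $\lambda\in\Lambda(\bar x)$ with $\theta\lambda>1$ is realized by a DEAL sequence.

(b) A linearly convergent DEAL sequence satisfying Assumption 2 exists if and only if $1/\theta\in\Lambda(\bar x)$.

(c) The radial KL inequality holds with exponent $\lambda$ if and only if $\Lambda(\bar x)\subset(0,\lambda]$. In particular, $\Lambda(\bar x)\subset(0,\vartheta]$ for every KL exponent $\vartheta$.

*Proof.* (a) For $\psi\asymp s^{1-\lambda}$ with $\theta\lambda>1$, we have $T_\psi(s)\asymp s^{1-\theta\lambda}$. So (11) gives (13). The gradient estimates follow from $g_j\gtrsim e_j^\lambda$ and $\sum_{j>k}g_j^\theta\le2b^\theta e_k$. The last claim is Theorem 3.6(b).

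(b) If $1/\theta\in\Lambda(\bar x)$, the sequence in Theorem 3.6(b) has $r_k\asymp e_k^{1/p}$, so it is in the fast case.

Conversely, a fast DEAL sequence has $r_k\lesssim e_k^{1/p}$ and $g_k\lesssim e_k^{1/\theta}$. Together with (12), this gives $r_k\asymp e_k^{1/p}$ and $r_kg_k\le Ce_k$ for some $C$. For rationals $0<\beta_1<1/p<\beta_2<1$, the set $\{rg\le Ce,\ e^{\beta_2}\le r\le e^{\beta_1}\}$ therefore contains an arc, and this arc is slow. Hence $1/\theta$ lies in the closure of the finite set $\Lambda(\bar x)$.

(c) Along a slow arc with exponent $\lambda_0$, we have $rg\asymp e$ and $g\asymp e^{\lambda_0}$. So the radial inequality forces $\lambda\ge\lambda_0$.

For the converse, it suffices to consider $\lambda=\max\Lambda(\bar x)$, or rational $\lambda$ if $\Lambda(\bar x)$ is empty. Then $s^\lambda$ is definable. Suppose that the radial inequality fails for some $C$. Curve selection, applied to the graph of $(e,g/e^\lambda)$, gives an arc on which $rg\le Ce$ and $g\ll e^\lambda$. If its profile is $\asymp s^\beta$, then (7) gives $g\asymp s^{1-\beta}$ along it. Hence $1-\beta>\lambda$ and $1-\beta\in\Lambda(\bar x)$, a contradiction. ∎

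At a strict minimizer, the rate predicted by the KL exponent is attained by every method from suitable starting points. The first assertion below reflects the known relation between growth and KL exponents at isolated minimizers; see [20].

**Corollary 3.8 (Strict local minimizers).** In Corollary 3.7, let $f\in\mathcal C^1$ and let $\bar x$ be a strict local minimizer. Then $\lambda^*:=\max\Lambda(\bar x)$ is the least KL exponent at $\bar x$.

If $\theta\lambda^*>1$, then for any $a,b>0$ there is an open set $O$, with $\bar x$ in its closure, having the following property. Every sequence that starts in $O$ and satisfies Assumption 2 with these constants obeys (13) with $\lambda=\lambda^*$.

*Proof.* Work in a small closed ball on which $\bar x$ is the only minimizer. The level sets $\{e=s\}$ shrink to $\bar x$ as $s\downarrow0$. Choosing definably a point of each level set farthest from $\bar x$ gives an arc $\gamma$, with profile $\psi$.

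By the Lagrange rule, $\nabla f(\gamma)$ is parallel to $\gamma-\bar x$. Differentiating $e(\gamma(s))=s$ thus gives $\psi'g=1$. Since $g\to0$, we have $\psi\asymp s^{1-\lambda}$ with $\lambda\in\Lambda(\bar x)$. As $r\le\psi(e)$ near $\bar x$, Lemma 2.5(a) shows that $\lambda$ is a KL exponent. By Corollary 3.7(c), $\lambda=\lambda^*$ and no smaller KL exponent exists.

If $\theta\lambda^*>1$, then $\psi\asymp\chi_i$ for some $1\le i\le m$, by the proof of Theorem 3.6(c). The open set $O:=\{0<e<s_1,\ r>D^2B\chi_{i-1}(e)\}$ contains $\gamma(s)$ for small $s$. For $x^0\in O$, Lemma 3.5 gives $r_k\gtrsim\psi(e_k)$. Hence $r_k\asymp\psi(e_k)$, and the claim follows. ∎

## 4 Instances of Generalized Descent Methods

The constant step-size and Armijo methods of [2] satisfy (2), so Section 3 applies to them. We first obtain a more precise result for gradient directions, and then turn to nonsmooth methods.

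### 4.1 The Gradient Method with Constant Step-Size

Here $f\in\mathcal C^1$ is definable near $\bar x$ in a polynomially bounded structure. In the lemmas and proofs, we normalize $\bar x=0$ and $f(0)=0$.

For $x\ne0$, let $\nabla'f(x)$ be the component of $\nabla f(x)$ orthogonal to $x$. Given $q>1$ such that $r^q$ is definable, put
$$F:=\frac f{r^q},\qquad G:=\frac{\|\nabla f\|}{r^{q-1}},\qquad V:=\frac{\|\nabla'f\|}{r^{q-1}}.$$
The next two lemmas are versions of estimates in [16, 17]. We prove them in the form needed here.

**Lemma 4.1 (Asymptotic Euler identity).**

(a) Along a slow arc with profile $\psi\asymp s^{1/q}$, we have $\langle\nabla f(\gamma(s)),\gamma(s)\rangle/s\to q$.

(b) For each $M\ge1$, there is $\omega\in(0,1)$ such that $|\langle\nabla F(x),x\rangle|\le r(x)^\omega$ for all small $x\ne0$ with $M^{-1}\le F(x)\le M$ and $G(x)\le M$.

*Proof.* (a) The vector $\psi'\nabla f(\gamma)$ is bounded, and its inner product with $\gamma'/\psi'$ equals $1$. Since $\gamma'/\psi'-\gamma/\psi\to0$, we get $(\psi'/\psi)\langle\nabla f(\gamma),\gamma\rangle\to1$. Also $s\psi'/\psi\to1/q$.

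(b) Every arc in the indicated set is slow and has profile $\asymp s^{1/q}$. By (a), the quantity
$$\langle\nabla F(x),x\rangle=F(x)\Big(\frac{\langle\nabla f(x),x\rangle}{f(x)}-q\Big)$$
tends to zero along each such arc. By curve selection, it tends to zero as $x\to0$ in the set. The supremum of its absolute value over the points of the set with $r(x)=t$ is definable in $t$, so Fact 2.2(c) gives the claim. ∎

**Lemma 4.2 (Łojasiewicz inequality on small spheres).** For each $\kappa\in\mathbb R$, there are $\zeta\in[\frac12,1)$ and $\omega'>0$ such that
$$|F(x)-\kappa|^\zeta\le V(x)+r(x)^{\omega'}$$
whenever $r(x)>0$ and $|F(x)-\kappa|$ are small enough.

*Proof.* For $z\in(0,1)$ and small $t>0$, put
$$w(z,t):=\sup\big\{\min\{1/V(x),1/z\}:\ r(x)=t,\ |F(x)-\kappa|=z\big\},$$
with $\sup\emptyset=0$. Where $w>0$, choose definably a point $y(z,t)$ that achieves at least half of this supremum. Differentiating $|F(y)-\kappa|=z$ along the sphere gives $1\le V(y)\|\partial_zy\|/t$ for almost every such $z$. By (5), the integrals $\int_0^1w(z,t)\,dz$ are bounded uniformly in $t$.

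By Fatou's lemma, the definable function $w_0(z):=\lim_{t\downarrow0}w(z,t)$ is integrable. Fact 2.2(c) then gives a rational $\zeta\in[\frac12,1)$ with $w_0(z)<z^{-\zeta}$ for small $z$. Choose definably $t(z)>0$ such that $w(z,t)<z^{-\zeta}$ for $t<t(z)$. By Fact 2.2(c) again, $t(z)\ge z^N$ for some $N>0$ and all small $z$.

Now let $z=|F(x)-\kappa|>0$ be small. If $r(x)<z^N$, then $w(z,r(x))<z^{-\zeta}<1/z$, so $V(x)>z^\zeta$. Otherwise $z^\zeta\le r(x)^{\zeta/N}$. ∎

**Theorem 4.3 (Asymptotics and limit direction of the gradient method).** Let $\nabla f$ be $L$-Lipschitz, let $0<\alpha<2/L$, and let $x^{k+1}=x^k-\alpha\nabla f(x^k)$. Suppose that the sequence has a cluster point $\bar x$ near which $f$ is definable in a polynomially bounded structure.

Then either $x^k\to\bar x$ linearly or in finitely many steps, or there are $q>2$ with $1-1/q\in\Lambda(\bar x)$, a number $\kappa>0$, and a unit vector $v$ such that
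$$x^k-\bar x=\big(\alpha\kappa q(q-2)k\big)^{-\frac1{q-2}}\,(v+o(1)),\qquad f(x^k)-f(\bar x)\sim\kappa\|x^k-\bar x\|^q.$$
In the second case, the secants $v^k:=(x^k-\bar x)/\|x^k-\bar x\|$ satisfy $\sum_k\|v^{k+1}-v^k\|<\infty$.

*Proof.* Put $\sigma:=1-\alpha L/2$. The sequence satisfies (2) with $\theta=2$, $\rho=\alpha\sigma$, and $c=\alpha$. Assume that it neither terminates nor converges linearly. Below, $k$ is large, and subscripts denote values at $x^k$.

Corollary 3.7 gives $q=1/(1-\lambda)>2$ and $M\ge1$ such that
$$M^{-1}\le F_k\le M,\qquad h_k:=\alpha r_k^{q-2}\asymp1/k.$$
With $t_k:=\alpha\langle\nabla f(x^k),x^k\rangle/r_k^2$, we have
$$x^{k+1}=(1-t_k)x^k-\alpha\nabla'f(x^k),\qquad \frac{r_{k+1}^2}{r_k^2}=(1-t_k)^2+h_k^2V_k^2.\tag{14}$$
Moreover, $|t_k|\le h_kG_k=\|x^{k+1}-x^k\|/r_k\lesssim r_k^{q/2-1}\to0$.

*Step 1: a decreasing quantity.* We show that, for every sufficiently small $\eta\in(0,1)$, the sequence $P_k:=F_k+r_k^\eta$ satisfies
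$$P_k-P_{k+1}\gtrsim h_k(V_k^2+r_k^\eta).\tag{15}$$
Let $M_1:=2(2qM+1)/\sigma$ and $\mathcal J:=\{k:G_k\ge M_1\}$.

Suppose that $k\in\mathcal J$. The descent inequality and the bound $r_{k+1}\ge r_k(1-h_kG_k)$ give
$$F_{k+1}\le(F_k-\sigma h_kG_k^2)(1+2qh_kG_k)\le F_k-\sigma h_kG_k^2+2qMh_kG_k.$$
Also $|r_{k+1}^\eta-r_k^\eta|\le h_kG_k$. Hence
$$P_k-P_{k+1}\ge\tfrac\sigma2h_kG_k^2\qquad(k\in\mathcal J).\tag{16}$$
This implies (15) on $\mathcal J$, since $G_k\ge\max\{V_k,1\}$.

Suppose that $k\notin\mathcal J$. Lemma 4.1(b) and (14) give
$$t_k=h_k(qF_k+o(1))\asymp h_k,\qquad r_{k+1}/r_k=1-t_k+O(h_k^2).\tag{17}$$
Split the step into a tangential move and a dilation:
$$y:=x^k-\frac\alpha{1-t_k}\nabla'f(x^k),\qquad x^{k+1}=(1-t_k)\,y.$$
The segment $[x^{k+1},y]$ lies in a ball of radius $O(r_k^{q-1})$ around $x^k$. On this ball, the Lipschitz property gives $\|\nabla f\|=O(r_k^{q-1})$, and therefore
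$$f=f(x^k)+O(r_k^{2q-2})=(1+o(1))f(x^k).$$
So Lemma 4.1(b) applies on the whole segment, with a larger constant independent of $k$ and $\eta$. Let $\omega$ be the corresponding exponent. The segment lies on a ray from the origin, and integration along it yields
$$|F(x^{k+1})-F(y)|=O(h_kr_k^\omega).$$

Since $\alpha/(1-t_k)\to\alpha$, the descent lemma gives $f(y)\le f(x^k)-\frac12\alpha\sigma\|\nabla'f(x^k)\|^2$. As $f(y)>0$ and $\|y\|\ge r_k$, it follows that
$$F(y)\le F_k-\tfrac\sigma2h_kV_k^2.$$
Finally, $r_k^\eta-r_{k+1}^\eta\asymp h_kr_k^\eta$ by (17). If $\eta<\omega$, this term dominates the error $O(h_kr_k^\omega)$. This proves (15).

*Step 2: convergence of the secants.* By (15), $P_k$ eventually decreases. Its limit $\kappa\ge1/M$ is also the limit of $F_k$, so it does not depend on $\eta$.

Take $\zeta$ and $\omega'$ from Lemma 4.2, and fix $0<\eta<\min\{\omega,2\omega'\}$. Then $H_k:=P_k-\kappa>0$ satisfies
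$$H_k^\zeta\le|F_k-\kappa|^\zeta+r_k^{\eta\zeta}\le V_k+2r_k^{\eta/2}\le3(V_k^2+r_k^\eta)^{1/2}.$$
By concavity and (15),
$$H_k^{1-\zeta}-H_{k+1}^{1-\zeta}\ge(1-\zeta)H_k^{-\zeta}(H_k-H_{k+1})\gtrsim h_k(V_k^2+r_k^\eta)^{1/2}\ge h_kV_k.$$
Thus $\sum_kh_kV_k<\infty$. By (14), the tangent of the angle between $v^k$ and $v^{k+1}$ is $h_kV_k/(1-t_k)$. Hence $\sum_k\|v^{k+1}-v^k\|<\infty$, and $v^k$ tends to a unit vector $v$.

*Step 3: the constant.* For $k\notin\mathcal J$, relation (17) gives
$$r_{k+1}^{2-q}-r_k^{2-q}=\alpha\kappa q(q-2)+o(1).$$
For $k\in\mathcal J$, this difference is $O(G_k)$. By (16) and $h_k\asymp1/k$, we have $\sum_{k\in\mathcal J}G_k^2/k<\infty$. Kronecker's lemma yields $\sum_{j\in\mathcal J,\,j\le k}G_j^2=o(k)$.

Since $G_j\ge1$ on $\mathcal J$, the set $\mathcal J$ has density zero, and its indices contribute $o(k)$ to the telescoping sum. Therefore $r_k^{2-q}\sim\alpha\kappa q(q-2)k$. ∎

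### 4.2 Descent Methods in the Nonsmooth Setting

Section 3 applies to $f$ itself, so the next two methods need no differentiability assumption on an envelope.

**Example 4.4 (High-order proximal-point algorithm).** For $\gamma>0$, let
$$x^{k+1}\in\operatorname*{arg\,min}_y\Big\{f(y)+\frac1{p\gamma}\|y-x^k\|^p\Big\}.$$
Comparison with $y=x^k$ gives $\|x^{k+1}-x^k\|^p\le p\gamma\delta_k$. The optimality condition gives $g_{k+1}\le\gamma^{-1}\|x^{k+1}-x^k\|^{p-1}$. Thus (8) holds with $\theta=p/(p-1)$.

**Example 4.5 (Proximal gradient and related algorithms).** The sufficient decrease and relative error conditions of [4] read
$$a'\|x^{k+1}-x^k\|^2\le\delta_k,\qquad g_{k+1}\le b'\|x^{k+1}-x^k\|.$$
They imply (8) with $\theta=2$. Hence Theorems 3.3 and 3.6 apply to the methods covered by these conditions. One of them is the proximal gradient method with step-size $\gamma<1/L$, where $L$ is a Lipschitz constant of the gradient of the smooth term.

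**Corollary 4.6 (Limit direction of the proximal-point method).** Let $f$ be $\varrho$-weakly convex and definable in a polynomially bounded structure. In Example 4.4, take $p=2$ and $0<\gamma\le1/(2\varrho)$, and suppose that the sequence has a cluster point $\bar x$. Then either it converges linearly or finitely, or $k^{1/(q-2)}(x^k-\bar x)$ has a nonzero limit for some $q>2$.

*Proof.* The Moreau envelope $f_\gamma$ is definable. Its gradient is Lipschitz with constant $\max\{1/\gamma,\varrho/(1-\gamma\varrho)\}=1/\gamma$, and $x^{k+1}=x^k-\gamma\nabla f_\gamma(x^k)$; see [7]. Apply Theorem 4.3 to $f_\gamma$. ∎

## 5 Illustrative Examples

In all examples, $\bar x=0$, $\theta=2$, and the sequences satisfy Assumption 2.

### 5.1 Rates Faster Than the KL Exponent Predicts

Let $f$ be $\mathcal C^1$, semialgebraic, positively homogeneous of degree $q>1$, and positive somewhere. A ray on which $f>0$ gives a slow arc. By Euler's identity and Lemma 4.1(a), every slow arc has profile $\asymp s^{1/q}$. Hence $\Lambda(0)=\{1-1/q\}$.

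For $n\ge3$, consider the quartic form
$$f(x)=x_1^4+\sum_{i=1}^{n-2}(x_ix_n-x_{i+1}^2)^2.$$
Its zero set is the $x_n$-axis. If $\vartheta$ is a KL exponent at $0$, the length estimate for the gradient flow [15] gives $\operatorname{dist}(x;f^{-1}(0))\le Cf(x)^{1-\vartheta}$ near $0$.

Fix a small $x_n>0$. Put $x_{n-1}=t$ and $x_i=x_{i+1}^2/x_n$ for $i\le n-2$. Then $f(x)\asymp t^{2^n}$, while the distance to the zero set is at least $t$. So $\vartheta\ge1-2^{-n}$, and (3) gives at best $\|x^k\|=O(k^{-1/(2^n-2)})$. By Corollary 3.7, the true rates are
$$\|x^k\|\asymp k^{-1/2},\qquad f(x^k)\asymp k^{-2}.$$

Next, let $\phi$ be a nonnegative semialgebraic $\mathcal C^2$ function on $[0,1]$ with $\phi=1$ on $[\frac12,1]$ and $\phi(u)=u^N$ near $0$, for an integer $N\ge2$. On $\mathbb R^2$, the function
$$f(x)=\|x\|^2\phi(x_1^2/\|x\|^2),\qquad f(0)=0,$$
has a Lipschitz gradient. Letting $x_1\to0$ with a small $x_2\ne0$ fixed shows that every KL exponent at $0$ is at least $1-1/(2N)$. Thus [2, Theorem 3.2] gives only a sublinear rate.

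However, $\Lambda(0)=\{\frac12\}$, so every descent sequence tending to $0$ converges linearly. The gradient method with a small step-size tends to $0$ from the whole open cone $|x_1|>|x_2|$.

### 5.2 Several Rates at One Minimizer

Let $f(x)=x_1^4+x_2^6$. On an arc with $|x_1|\gtrsim|x_2|$, we have $f\asymp r^4$. On a slow arc with $|x_1|\ll|x_2|$, the condition $rg\lesssim f$ forces $|x_1|^3\lesssim|x_2|^5$, and then $f\asymp r^6$. Both axes give slow arcs, so $\Lambda(0)=\{\frac34,\frac56\}$.

Every descent sequence therefore satisfies either $f(x^k)\asymp k^{-2}$ or $f(x^k)\asymp k^{-3/2}$. No choice of directions compatible with (8) gives a faster, intermediate, or alternating rate.

### 5.3 Role of the Hypotheses

The KL inequality alone does not imply a power law. Near $0\in\mathbb R$, let $f(x)=|x|^{q(x)}$ with $q(x)=5+\sin\log\log(1/|x|)$. Then $xf'(x)/f(x)\in[5-\sqrt2,5+\sqrt2]$, so $\frac56$ is a KL exponent. For the gradient method started at a small $x^0>0$,
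$$k\asymp\int_{r_k}^{r_0}\frac{dt}{f'(t)}\asymp r_k^{2-q(r_k)}.$$
Hence $\log r_k/\log k$ has both $-\frac12$ and $-\frac14$ as cluster points.

Theorem 4.3 does not extend to arbitrary DEAL directions. Take $f(x)=|x|^4$ on $\mathbb C\cong\mathbb R^2$ and the iteration $x^{k+1}=x^k-\alpha(1+\mathrm i)\nabla f(x^k)$, started near $0$. It satisfies (2), so $r_k^2\asymp1/k$. The argument of $x^k$ decreases by an amount $\asymp1/k$ at step $k$, and the secants do not converge.

## 6 Concluding Remarks

The KL exponent gives an upper bound on the rate of a generalized descent method, and the radial exponent gives a bound that is at least as good. For definable functions, the sublinear rates that actually occur are those of the finitely many classes of slow arcs. A faster method must therefore abandon (8), as the long-step method of [10] does.

Our estimates are asymptotic, and their constants depend on the sequence. For the gradient norm, the lower bound holds at every late iterate, whereas the matching upper bound is proved only on average. We have not settled whether Theorem 4.3 extends to Hölder continuous gradients or to structures that are not polynomially bounded.
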